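# CONDITIONING OF CONVEX MODELS FOR THE LOGIT-BASED STOCHASTIC USER EQUILIBRIUM WITH BPR COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Sheffi–Powell model of the logit-based stochastic user equilibrium (SUE) becomes convex when link flows are replaced by travel times, but with nonlinear BPR costs its curvature becomes unbounded. We ask whether convexity has to cost this much. For every BPR degree $n\ge2$ we give a network with two congestible links on which every convexifying change of variables, chosen independently of the fixed path costs, has a worst-case condition number exponential in the logit parameter $\theta$. We then construct, for BPR costs and arbitrary finite path sets, an exact, unconstrained, smooth and strongly convex model whose global condition number is at most linear in $\theta$. It is a modified forward–backward envelope, its value requires one network loading, and the constant in our convexity criterion is sharp. For fixed degree, linear growth in $\theta$ is optimal among exact one-loading models that are twice continuously differentiable near the equilibrium and see the fixed costs only through the loading.

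**Key words:** *stochastic user equilibrium; convex model; condition number; forward–backward envelope; conjugate gradient method*

**Mathematics Subject Classification:** *65K05; 90B20; 90C25*

## 1 Introduction

Static traffic assignment predicts how a given travel demand spreads over a congested network. In the stochastic user equilibrium (SUE) of Daganzo and Sheffi (1977) [5], each traveler takes the path that looks cheapest after a random perception error. Gumbel errors give the logit-based SUE, whose parameter $\theta$ is large when the errors are small. The basic computation is the *network loading*, which returns the link flows and the expected minimum perceived cost at given travel times.

Several minimization models of the SUE are available. Fisk (1980) [7] gave a convex program in path flows. Sheffi and Powell (1982) [13] gave a program in link flows whose objective needs only one loading, but is nonconvex. Daganzo (1982) [4] worked with link costs instead. Zhang, Zhang and Xiu (2019) [15] substituted the inverse of the Bureau of Public Roads (BPR) function into the Sheffi–Powell objective. They obtained a strictly convex program with bound constraints and solved it by a modified projected conjugate gradient method. More recently, Oyama et al. (2020) [10] applied accelerated gradient projection to a cost-based model, and Bagchi and Boyles (2026) [2] proved local rates for averaging and Newton methods.

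The substitution in [15] has a side effect. For BPR degree $n>1$, the Hessian blows up when a link approaches free flow. Logit flows can be exponentially small in $\theta$, so the equilibrium itself can lie very close to this singularity. In this paper we ask: *does the SUE have an exact convex model that is well conditioned and can still be evaluated by one loading?* For BPR costs and finite path sets, we answer in three parts.

1. **A change of variables cannot provide one.** There are convexifying variables other than travel times. However, on a fixed small network of degree $n\ge2$, each such choice, separable or not, has condition number at least $e^{(n-1)\theta}/(4225(1+n\theta))$ at some equilibrium. Here $\theta\ge1$, and the variables may depend on all data except the fixed path costs (Theorem 3.2).

2. **Such a model nevertheless exists.** It is unconstrained and has global condition number at most $4\kappa+4$. The number $\kappa$ is at most $2\theta$ times the largest BPR degree times a bound on the congestion delay of a path (Theorem 4.2).

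3. **Its dependence on $\theta$ is optimal.** Every exact one-loading model that is $C^2$ near the equilibrium and sees the fixed costs only through the loading has worst-case condition number at least $\kappa/2^{n+4}$, whether or not it is convex (Theorem 4.5).

The construction starts from the forward–backward envelope of Patrinos and Bemporad (2013) [11], a relative of the regularized gap function of Fukushima (1992) [8]. This envelope is convex for small step sizes when the smooth term is a convex quadratic [12]. In general it is nonconvex even for convex problems, as Stella et al. (2017) [14] emphasize. Eftekhari et al. (2022) [6] proved strong convexity over long distances for compactly constrained problems. Zhang, Gao and Udell (2026) [16] proved convexity on a region under localized hypotheses, and globally in the quadratic case.

Here the smooth term is not quadratic, and the standard envelope of the model in [15] can be nonconvex for every step size (Remark 4.4). We modify it and prove convexity on the whole space. The idea of bounding the third derivative of a logistic function by its second is due to Bach (2010) [1]. We need a sharp network inequality of this kind that also absorbs the square of the Hessian.

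Section 2 fixes the notation. Section 3 treats changes of variables. Section 4 presents the new model and proves its optimality. Section 5 gives a global linear rate for the conjugate gradient direction of [15] on the new model.

## 2 SUE Model Formulation

Let $\mathcal A$ be the set of congestible links and $\mathcal W$ the set of origin-destination (OD) pairs. Pair $w$ has demand $D_w>0$ and a finite nonempty path set $\mathcal K_w$. Put $\delta_{a,k}=1$ if path $k$ uses link $a$, and $\delta_{a,k}=0$ otherwise. Every link is assumed to lie on some path. At link times $\mathbf t$, path $k$ costs
$$c_k(\mathbf t)=\pi_k+\sum_a\delta_{a,k}t_a .$$
The *fixed cost* $\pi_k$ accounts for tolls and uncongested links; the setting of [15] is $\pi=0$. A path with no congestible link is called a *bypass*. After absorbing constants, the BPR function and its inverse are
$$\ell_a(x)=t_a^0+\beta_ax^{n_a},\qquad x_a(t_a)=\big((t_a-t_a^0)/\beta_a\big)^{1/n_a},\qquad \beta_a>0,\ n_a\ge1 .$$

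A loading at $\mathbf t\in\mathbb R^{\mathcal A}$ returns
$$\Phi(\mathbf t)=\frac1\theta\sum_wD_w\ln\sum_{k\in\mathcal K_w}e^{-\theta c_k(\mathbf t)}\qquad\text{and}\qquad \mathbf y(\mathbf t)=-\nabla\Phi(\mathbf t).\tag{2.1}$$
Write $E_w$ for expectation over $k\in\mathcal K_w$ under the logit probabilities $p_k^w\propto e^{-\theta c_k(\mathbf t)}$, and regard $\delta_a=\delta_{a,k}$ as a random variable. Let $\rho_a^w=E_w[\delta_a]$. For $\mathbf u\in\mathbb R^{\mathcal A}$ let $\tilde u=\sum_au_a(\delta_a-\rho_a^w)$. With $H=\nabla^2\Phi(\mathbf t)$, differentiation gives
$$y_a=\sum_wD_w\rho_a^w,\qquad (H\mathbf u)_a=\theta\sum_wD_wE_w[\tilde u\,\delta_a],\tag{2.2}$$
$$\mathbf u^TH\mathbf u=\theta\sum_wD_wE_w[\tilde u^2],\qquad \nabla^3\Phi[\mathbf r,\mathbf u,\mathbf u]=-\theta^2\sum_wD_wE_w[\tilde r\,\tilde u^2].\tag{2.3}$$

The SUE is the pair $(\mathbf x^*,\mathbf t^*)$ with $\mathbf x^*=\mathbf y(\mathbf t^*)$ and $t_a^*=\ell_a(x_a^*)$. It exists by Brouwer's theorem. The vector $\mathbf t^*>\mathbf t^0$ is a stationary point, and hence the unique minimizer, of the strictly convex model of [15],
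$$\min_{\mathbf t\ge\mathbf t^0}\ h(\mathbf t):=\Phi(\mathbf t)+S(\mathbf t),\qquad S(\mathbf t)=\sum_a\int_{t_a^0}^{t_a}x_a(s)\,ds .\tag{2.4}$$
Substituting $t_a=\ell_a(x_a)$ in $h$ gives back the Sheffi–Powell objective.

Let $U_a$ be the total demand of the OD pairs that have a path through $a$, so that $0<y_a(\mathbf t)\le U_a$. Let $b_a=\ell_a'(U_a)$. For positive weights $\gamma=(\gamma_a)$ define
$$\tau(\gamma)=\theta\max_{w}\max_{k,l\in\mathcal K_w}\sum_a\gamma_aU_a|\delta_{a,k}-\delta_{a,l}|,\qquad \kappa=\tau(\mathbf b).\tag{2.5}$$
We assume $\kappa>0$, since otherwise $\mathbf y$ is constant. The number $\kappa$ does not depend on $\pi$. Since $b_aU_a=n_a(\ell_a(U_a)-t_a^0)$,
$$\kappa\le2\theta\,\big(\max_an_a\big)\max_k\sum_a\delta_{a,k}\big(\ell_a(U_a)-t_a^0\big).$$

The *condition number at a stationary point* is the ratio of the extreme eigenvalues of the Hessian there. It is taken to be $+\infty$ if the Hessian is not positive definite. The *global condition number* is the Lipschitz constant of the gradient divided by the modulus of strong convexity. The first never exceeds the second. Our lower bounds concern the first, and our upper bound concerns the second.

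## 3 Convex Models by Change of Variables

A *change of variables* is a $C^2$ diffeomorphism $T$ from an open convex subset of $\mathbb R^{\mathcal A}$ onto an open subset of $\{\mathbf t>\mathbf t^0\}$. We first identify those that always give a convex model.

**Proposition 3.1.** *Fix $\theta$ and the BPR functions. The function $h\circ T$ is convex for all OD pairs, demands, path sets and fixed costs if and only if every component $T_a$ is concave and $S\circ T$ is convex. In particular, the variables $v_a=x_a^{q_a}$ with $q_a>0$ have this property exactly when $n_a\le q_a\le n_a+1$ for all $a$.*

*Proof.* The conditions are sufficient because $\Phi$ is convex and nonincreasing in each coordinate. For necessity, give each link its own OD pair, with that link as the only path and no fixed cost. Then $h\circ T=S\circ T-\sum_aD_aT_a$. Letting all demands tend to zero shows that $S\circ T$ is convex. Dividing by one $D_a$ and letting it tend to infinity shows that $T_a$ is concave.

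For power variables, $T_a=t_a^0+\beta_av_a^{n_a/q_a}$ and $S\circ T=\sum_a\frac{n_a\beta_a}{n_a+1}v_a^{(n_a+1)/q_a}$. This gives the stated range. □

So travel times are one choice among many. The next theorem shows that no choice is well conditioned, even if it is tailored to the network, the demands and $\theta$.

Let $\mathcal G_1$ have two congestible links with $\ell_a(x)=10+x^n$ and two OD pairs of demand $4$. Pair $a$ chooses between link $a$, with no fixed cost, and a bypass of cost $\pi_a$. For this network $\kappa=n4^n\theta$.

**Theorem 3.2.** *Let $n\ge2$ and $\theta\ge1$. Let $T$ be a change of variables for $\mathcal G_1$ such that, for every $\pi\in[0,22]^2$, the function $h\circ T$ is convex and $\mathbf t^*$ lies in the image of $T$. Then for some $\pi\in[7,12]^2$ the condition number of $h\circ T$ at its minimizer is at least*
$$\frac{e^{(n-1)\theta}}{4225\,(1+n\theta)} .$$

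*Proof.* We use the delays $\mathbf u=\mathbf t-(10,10)$ as coordinates. Put $\epsilon=e^{-n\theta}\le e^{-2}$ and $\mathcal Q=[\epsilon,2]^2$. Each $\mathbf u\in\mathcal Q$ is the equilibrium for
$$\pi_a=10+u_a+\frac1\theta\ln\frac{u_a^{1/n}}{4-u_a^{1/n}}\in[7,12].$$
Hence $\mathcal Q$ lies in the image of $T$. For this $\pi$ we have $\nabla^2h(\mathbf u)=\operatorname{diag}(m(u_1),m(u_2))$, where $m(s)=\frac1ns^{1/n-1}+\theta s^{1/n}(1-s^{1/n}/4)$. Note that
$$m(\epsilon)\ge\tfrac1ne^{(n-1)\theta},\qquad m(s)\le\tfrac1n+\theta\quad(1\le s\le2).\tag{3.1}$$

Let $\mathbf v(\mathbf u)=T^{-1}(\mathbf u)$, and let $J(\mathbf u)$ be the Jacobian of $T$ at $\mathbf v(\mathbf u)$. We measure the nonlinearity of $T$ by the vector $\mathbf e=\mathbf e(\mathbf u',\mathbf u)$ defined through
$$J(\mathbf u)\big(\mathbf v(\mathbf u')-\mathbf v(\mathbf u)\big)=\mathbf u'-\mathbf u+\mathbf e .\tag{3.2}$$
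This vector does not depend on $\pi$. For every $\pi\in[0,22]^2$, the gradient inequality for $h\circ T$ gives
$$\nabla h(\mathbf u)^T\mathbf e\le h(\mathbf u')-h(\mathbf u)-\nabla h(\mathbf u)^T(\mathbf u'-\mathbf u).\tag{3.3}$$

Choose $\pi_a=0$ if $e_a\ge0$, and $\pi_a=22$ otherwise. Put $\eta=4\theta e^{-10\theta}$, so that $\eta<0.0002$ and $\eta\le e^{-\theta}$. Throughout $\mathcal Q$ we have $y_a\le\eta$ in the first case and $y_a\ge4-\eta$ in the second. Also $H\preceq\eta I$ on $\mathcal Q$. Thus, for $\mathbf u,\mathbf u'\in\mathcal Q$ with $\|\mathbf u'-\mathbf u\|^2\le2$, (3.3) implies
$$\sum_{a}\Big[(u_a^{1/n}-\eta)e_a^++(4-\eta-u_a^{1/n})e_a^-\Big]\le\eta+\sum_ad(u_a',u_a).\tag{3.4}$$
Here $e_a^\pm$ are the positive and negative parts of $e_a$, and $d(p,q)=\int_q^p(s^{1/n}-q^{1/n})\,ds$. All coefficients on the left are nonnegative. For $1\le s\le2$,
$$d(\epsilon,1)\le\frac1{n+1},\qquad d(1,\epsilon)\le\frac n{n+1},\qquad \max\{d(s,1),d(1,s)\}\le\frac1{2n}.$$

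Let $\mathbf o=(1,1)$ and $\mathbf u^s=(\epsilon,s)$ for $1\le s\le2$. Applying (3.4) with $\mathbf u=\mathbf o$ gives
$$\|\mathbf e(\mathbf u^1,\mathbf o)\|_1\le\frac{1/3+\eta}{1-\eta}\le0.335,\qquad \|\mathbf e(\mathbf u^s,\mathbf o)\|_1\le\frac{7/12+\eta}{1-\eta}\le0.585 .\tag{3.5}$$
With $\mathbf u=\mathbf u^s$ and $\mathbf u'=\mathbf o$, the right side of (3.4) is at most $1+\eta$, so $e_1^-\le1/3$. Therefore
$$\big[J(\mathbf u^s)(\mathbf v(\mathbf o)-\mathbf v(\mathbf u^s))\big]_1\ge1-\epsilon-\tfrac13\ge\tfrac12 .\tag{3.6}$$

The two links play symmetric roles, so we may assume that the second column of $J(\mathbf o)^{-1}$ is at least as long as the first. Call its length $R$. By (3.2) and (3.5),
$$\|\mathbf v(\mathbf u^s)-\mathbf v(\mathbf o)\|\le2.6R,\qquad \|\mathbf v(\mathbf u^2)-\mathbf v(\mathbf u^1)\|\ge(1-0.335-0.585)R=0.08R .$$
By the second inequality, there is an $s\in[1,2]$ at which $\mathbf g=\frac{\partial\mathbf v}{\partial u_2}(\mathbf u^s)$ has length at least $0.08R$.

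Now take the $\pi$ whose equilibrium is $\mathbf u^s$. The Hessian of $h\circ T$ at its minimizer is
$$J(\mathbf u^s)^T\operatorname{diag}(m(\epsilon),m(s))\,J(\mathbf u^s).$$
Since $J(\mathbf u^s)\mathbf g=(0,1)^T$, its Rayleigh quotient at $\mathbf g$ is at most $m(s)/(0.08R)^2$. By (3.6), its Rayleigh quotient at $\mathbf v(\mathbf o)-\mathbf v(\mathbf u^s)$ is at least $m(\epsilon)/(5.2R)^2$. The condition number is thus at least $m(\epsilon)/(65^2m(s))$, and (3.1) completes the proof. □

**Remark 3.3.** The theorem covers (2.4) with any fixed linear preconditioner. It does not cover preconditioners that are adapted to the solution or updated during the iteration.

The obstruction is caused by convexity. In the variables $v_a=\int_0^{x_a}\sqrt{\ell_a'(s)}\,ds$, the Hessian at the minimizer for $\mathcal G_1$ is diagonal, with entries $1+\ell_a'(x_a^*)H_{aa}\in[1,1+\kappa]$. These variables have exponent $q=(n+1)/2$, which lies outside the range in Proposition 3.1 when $n>1$.

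## 4 A Well-Conditioned Unconstrained Convex Model

The objectives of Section 3 use the number $\Phi(\mathbf t)$ but not the flows $\mathbf y(\mathbf t)$ that the same loading supplies. We now use both. Fix positive weights $\gamma_a$, and write
$$\Gamma=\operatorname{diag}(\gamma_a),\quad \|\mathbf u\|_\Gamma^2=\mathbf u^T\Gamma\mathbf u,\quad \tau=\tau(\gamma),\quad \mu_a=\frac1{b_a+\gamma_a},\quad I_a=[t_a^0,\ell_a(U_a)].$$
The proposed model is to minimize, over all $\mathbf t\in\mathbb R^{\mathcal A}$,
$$M(\mathbf t)=\Phi(\mathbf t)+\sum_a\max_{0\le x\le U_a}\Big\{t_ax-\int_0^x\ell_a(s)\,ds-\frac{\gamma_a}2\big(x-y_a(\mathbf t)\big)^2\Big\}+\sum_a\frac{\mu_a}2\operatorname{dist}(t_a,I_a)^2 .\tag{4.1}$$
Put $s_a=t_a+\gamma_ay_a(\mathbf t)$ and $\hat I_a=[t_a^0,\ell_a(U_a)+\gamma_aU_a]$. If $s_a\in\hat I_a$, the maximizer $\xi_a$ in (4.1) solves the scalar equation
$$\ell_a(\xi_a)+\gamma_a\xi_a=s_a .\tag{4.2}$$
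If $s_a$ lies to the left or right of $\hat I_a$, then $\xi_a=0$ or $\xi_a=U_a$, respectively. For the degree $n_a=2$ used in the experiments of [15], (4.2) is a quadratic equation.

The following inequality is the main step.

**Lemma 4.1.** *Let $\mathbf t,\mathbf u\in\mathbb R^{\mathcal A}$, let $0\le x_a\le U_a$ for all $a$, and put $\mathbf r=\Gamma(\mathbf x-\mathbf y(\mathbf t))$. Then*
$$|\nabla^3\Phi[\mathbf r,\mathbf u,\mathbf u]|\le\tau\,\mathbf u^TH\mathbf u,\tag{4.3}$$
$$\|H\mathbf u\|_\Gamma^2+\nabla^3\Phi[\mathbf r,\mathbf u,\mathbf u]\le\tau\,\mathbf u^TH\mathbf u .\tag{4.4}$$

*Proof.* For $k\in\mathcal K_w$, definition (2.5) gives
$$\theta\sum_a\gamma_aU_a|\delta_{a,k}-\rho_a^w|\le\theta\sum_{l\in\mathcal K_w}p_l^w\sum_a\gamma_aU_a|\delta_{a,k}-\delta_{a,l}|\le\tau .\tag{4.5}$$
Since $|r_a|\le\gamma_aU_a$, we get $\theta|\tilde r|\le\tau$. Now (4.3) follows from (2.3).

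For (4.4), fix a link and drop its index. Put $s=(x-y)/U$, $\rho_w=\rho_a^w$ and $m_w=E_w[\tilde u\delta]$. We claim that
$$\Big(\sum_wD_wm_w\Big)^2\le U\sum_wD_wE_w\Big[\tilde u^2\big(|\delta-\rho_w|+s(\delta-\rho_w)\big)\Big].\tag{4.6}$$
Granting the claim, multiply it by $\theta^2\gamma_a$ and sum over the links. By (2.2), the left side becomes $\|H\mathbf u\|_\Gamma^2$. By (2.3) and (4.5), the right side is at most $\tau\,\mathbf u^TH\mathbf u-\nabla^3\Phi[\mathbf r,\mathbf u,\mathbf u]$. This is (4.4).

It remains to prove (4.6). Pairs with $\rho_w\in\{0,1\}$ contribute zero to both sides. From now on sums run over the remaining pairs, and we may assume there is at least one. Then $0<y<U$ and $|s|<1$.

As $E_w[\tilde u]=0$, we also have $m_w=-E_w[\tilde u(1-\delta)]$. The Cauchy–Schwarz inequality gives
$$m_w^2\le\rho_wE_w[\tilde u^2\delta],\qquad m_w^2\le(1-\rho_w)E_w[\tilde u^2(1-\delta)].$$
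The factor multiplying $\tilde u^2$ in (4.6) equals $(1+s)(1-\rho_w)$ when $\delta=1$, and $(1-s)\rho_w$ when $\delta=0$. So the expectation in (4.6) is at least $m_w^2/\psi(\rho_w)$, where
$$\psi(\rho)=\frac{\rho(1-\rho)}{(1+s)(1-\rho)^2+(1-s)\rho^2}.$$
A second use of Cauchy–Schwarz reduces (4.6) to $\sum_wD_w\psi(\rho_w)\le U$. We distinguish three cases.

(a) Suppose $|s|\le1/2$. Then $\psi\le1/(2\sqrt{1-s^2})<1$, and $\sum_wD_w\le U$.

(b) Suppose $s<-1/2$. Then $1-s\ge3(1+s)$. Since $(1-\rho)^2+3\rho^2\ge\rho$ for all real $\rho$, we get $\psi(\rho)\le(1-\rho)/(1+s)$. Moreover $\sum_wD_w(1-\rho_w)\le U-y\le U(1+s)$, because $x\ge0$.

(c) Suppose $s>1/2$. Exchanging $(\rho,s)$ with $(1-\rho,-s)$ in (b) gives $\psi(\rho)\le\rho/(1-s)$. Moreover $\sum_wD_w\rho_w\le y\le U(1-s)$, because $x\le U$.

In each case $\sum_wD_w\psi(\rho_w)\le U$. □

**Theorem 4.2.** *For every network as in Section 2, the following statements hold.*

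*(i) $M$ is continuously differentiable on $\mathbb R^{\mathcal A}$, with $\nabla M(\mathbf t^*)=0$ and $M(\mathbf t^*)=h(\mathbf t^*)$.*

*(ii) If $\tau\le1$, then $M$ is convex on $\mathbb R^{\mathcal A}$.*

*(iii) Let $\gamma_a=b_a/(2\kappa)$. In the variables $v_a=\sqrt{\mu_a}\,t_a$, the function $M$ is strongly convex with modulus $1/2$, and its gradient is Lipschitz with constant $2\kappa+2$. Hence its unique minimizer is the SUE, and its global condition number is at most $4\kappa+4$.*

*Proof.* The maximizers in (4.1) are unique, so Danskin's theorem gives
$$\nabla M(\mathbf t)=(I-H\Gamma)(\boldsymbol\xi-\mathbf y)+\big(\mu_a(t_a-\Pi_at_a)\big)_{a\in\mathcal A},\tag{4.7}$$
where $\Pi_a$ is the projection onto $I_a$. Each $\xi_a$ is a $1/\gamma_a$-Lipschitz function of $s_a$, so $\nabla M$ is locally Lipschitz.

At $\mathbf t^*$ we have $t_a^*\in I_a$, and (4.2) gives $\boldsymbol\xi=\mathbf y=\mathbf x^*$. Thus the gradient vanishes. Integration by parts gives $t_a^*x_a^*-\int_0^{x_a^*}\ell_a(s)\,ds=\int_{t_a^0}^{t_a^*}x_a(s)\,ds$, which completes (i).

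Next we differentiate (4.7) along a line with direction $\mathbf u$. Along it, $\mathbf y$ has derivative $-H\mathbf u$, and $(s_a)$ has derivative $\hat{\mathbf u}=\mathbf u-\Gamma H\mathbf u$. Define
$$P_a=\begin{cases}1/(\ell_a'(\xi_a)+\gamma_a),&s_a\in\hat I_a,\\0,&s_a\notin\hat I_a,\end{cases}\qquad Z_a=\begin{cases}0,&t_a\in I_a,\\\mu_a,&t_a\notin I_a.\end{cases}$$
The functions $s_a$ and $t_a$ are real analytic along the line. Each is therefore constant, or meets the endpoints of its interval only at isolated points. Outside a discrete set, the second derivative of $M$ along the line is thus
$$M''=\mathbf u^TH\mathbf u-\|H\mathbf u\|_\Gamma^2-\nabla^3\Phi[\Gamma(\boldsymbol\xi-\mathbf y),\mathbf u,\mathbf u]+\sum_a\big(P_a\hat u_a^2+Z_au_a^2\big).\tag{4.8}$$
Since $\nabla M$ is locally Lipschitz, it suffices to bound (4.8). Applying (4.4) with $\mathbf x=\boldsymbol\xi$ gives
$$M''\ge(1-\tau)\,\mathbf u^TH\mathbf u+\sum_a\big(P_a\hat u_a^2+Z_au_a^2\big).\tag{4.9}$$
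This proves (ii).

In (iii) we have $\tau=1/2$. If $t_a\notin I_a$, then $Z_a=\mu_a$. If $t_a\in I_a$, then $s_a\in\hat I_a$, and so $P_a\ge\mu_a$. Using $\hat u_a^2\ge\frac12u_a^2-\gamma_a^2(H\mathbf u)_a^2$ and $\mu_a\gamma_a\le1$, we obtain in both cases
$$P_a\hat u_a^2+Z_au_a^2\ge\tfrac12\mu_au_a^2-\gamma_a(H\mathbf u)_a^2 .$$
Inequality (4.4) with $\mathbf x=\mathbf y$ says that $\|H\mathbf u\|_\Gamma^2\le\tau\,\mathbf u^TH\mathbf u$. Hence (4.9) yields
$$M''\ge(1-2\tau)\,\mathbf u^TH\mathbf u+\tfrac12\sum_a\mu_au_a^2=\tfrac12\sum_a\mu_au_a^2 .$$

For the upper bound, $P_a\le1/\gamma_a$ gives
$$\sum_aP_a\hat u_a^2\le\sum_a\frac{u_a^2}{\gamma_a}-2\,\mathbf u^TH\mathbf u+\|H\mathbf u\|_\Gamma^2 .$$
Insert this and (4.3) into (4.8). Since $1/\gamma_a=(2\kappa+1)\mu_a$,
$$M''\le-(1-\tau)\,\mathbf u^TH\mathbf u+\sum_a\Big(\frac1{\gamma_a}+\mu_a\Big)u_a^2\le(2\kappa+2)\sum_a\mu_au_a^2 .$$
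The two bounds prove (iii). □

For example, take $\mathcal G_1$ with $n=4$ and $\theta=10$. The lower bound of Theorem 3.2 exceeds $6\times10^7$, while the global condition number of $M$ is at most $40964$ for every $\pi$.

The constant in Theorem 4.2 (ii) cannot be increased.

**Proposition 4.3.** *For every $n\ge1$ and $\bar\tau>1$ there is an instance with one congestible link of degree $n$ and $\tau=\bar\tau$ for which $M$ is not convex.*

*Proof.* Let $\theta=1$, $\ell(x)=t^0+\beta x^n$ and $\gamma=\bar\tau$. One OD pair, of demand $1-\eta$, must use the link. Another, of demand $\eta$, chooses between the link and a bypass. Then $U=1$ and $\tau=\gamma$.

Choose the bypass cost so that, at $t=t^0+1$, the second pair uses the link with probability $\eta$. At this point
$$y=1-\eta+\eta^2,\qquad H=\eta^2(1-\eta),\qquad \Phi'''=-(1-2\eta)H .$$
Let $\beta\to\infty$. Equation (4.2) reads $\beta\xi^n+\gamma\xi=1+\gamma y$, so $\xi\to0$ and $\ell'(\xi)=n(1+\gamma y-\gamma\xi)/\xi\to\infty$. By (4.8),
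$$M''(t)\to H\big(1-\gamma H-\gamma y(1-2\eta)\big).$$
As $\gamma>1$, this limit is negative when $\eta$ is small. □

**Remark 4.4.** The first two terms of (4.1) form the forward–backward envelope [11], with step sizes $\gamma_a$, of $\Phi+\bar S$. Here $\bar S$ is obtained by continuing each summand of $S$ along its tangents outside $I_a$.

This modification matters. The standard envelope of (2.4) is obtained from (4.1) by dropping the last sum, letting $x$ range over $\mathbb R$, and setting $\ell_a(x)=t_a^0$ for $x<0$. Formula (4.8) then holds with $Z_a=0$ and $0\le P_a\le1/\gamma_a$.

Consider one OD pair of demand $D$ choosing between two links in series and a bypass. Fix $t_1+t_2$ so that the links are used with probability $\rho<1/2$, and let $t_2\to\infty$. The components of $\mathbf r=\Gamma(\boldsymbol\xi-\mathbf y)$ are $r_a=t_a-\ell_a(\xi_a)$, so $r_1+r_2\to-\infty$. For $\mathbf u=(1,0)$,
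$$-\nabla^3\Phi[\mathbf r,\mathbf u,\mathbf u]=\theta^2D\rho(1-\rho)(1-2\rho)(r_1+r_2)\to-\infty,$$
while the other terms of (4.8) stay bounded. So the standard envelope is nonconvex for every $\gamma$.

We finally show that linear growth in $\theta$ is unavoidable. A *one-loading model* is a function
$$\mathbf v\mapsto G\big(\mathbf t,\Phi(\mathbf t),\mathbf y(\mathbf t)\big),\qquad \mathbf t=T(\mathbf v),$$
where $T$ is a $C^2$ diffeomorphism, and $G$ and $T$ may depend on all data except $\pi$. It is *exact* if $T^{-1}(\mathbf t^*)$ is a stationary point for every $\pi$. The Sheffi–Powell objective, (2.4) and (4.1) all have this form.

Let $\mathcal G_2$ have two congestible links with $\ell_a(x)=1+x^n$. Each link serves two OD pairs of demand $1$, and each of the four pairs chooses between its link and its own bypass. All eight paths carry arbitrary real fixed costs. Here $\kappa=n2^n\theta$. Every equilibrium has $0<x_a^*<U_a$, so the three models just named satisfy the smoothness hypothesis below.

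**Theorem 4.5.** *Let $n\ge1$ and $\theta>0$. Consider an exact one-loading model for $\mathcal G_2$ in which $G$ is $C^2$ near $(\mathbf t^*,\Phi(\mathbf t^*),\mathbf x^*)$ for every $\pi$. Then for some $\pi$ its condition number at $T^{-1}(\mathbf t^*)$ is at least $n\theta/16=\kappa/2^{n+4}$.*

*Proof.* We may assume $n\theta>16$. We may also assume that the Hessian at $T^{-1}(\mathbf t^*)$ is positive definite for every $\pi$.

Let $\bar{\mathbf t}=(2,2)$, so that $x_a(\bar t_a)=1$ and $x_a'(\bar t_a)=1/n$. Take $\mathbf t$ near $\bar{\mathbf t}$, a number $\phi$ near $0$, and shares $\rho_a,\rho_a'\in(0,1)$ with $\rho_a+\rho_a'=x_a(t_a)$. We can choose $\pi$ so that the two pairs of link $a$ use it with these shares at $\mathbf t$. Then $\mathbf t$ is the equilibrium. Adding a common constant to all fixed costs makes $\Phi(\mathbf t)=\phi$. The matrix $H$ is diagonal, with
$$H_{aa}=\theta\big(\rho_a(1-\rho_a)+\rho_a'(1-\rho_a')\big).$$
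For fixed $(\mathbf t,\phi)$, the two entries vary independently over nondegenerate intervals. At $\bar{\mathbf t}$ both intervals equal $(0,\theta/2]$.

Put $N(\mathbf t)=G(\mathbf t,\Phi(\mathbf t),\mathbf y(\mathbf t))$. Exactness says that $G_{t_a}-x_aG_\phi-H_{aa}G_{y_a}=0$ at $(\mathbf t,\phi,\mathbf x(\mathbf t))$ for all these values of $H_{aa}$. Hence
$$G_{y_a}=0,\qquad G_{t_a}=x_a(t_a)\,G_\phi\qquad\text{at }(\mathbf t,\phi,\mathbf x(\mathbf t)).\tag{4.10}$$

Now restrict to instances with $\mathbf t^*=\bar{\mathbf t}$ and $\Phi(\bar{\mathbf t})=0$, and let $\mathbf e_a$ be the $a$th unit vector. By the chain rule and (4.10), $\partial_a^2N(\bar{\mathbf t})=m_a(H_{aa})$, where
$$m_a(s)=\nabla^2G[\mathbf z_s,\mathbf z_s]+sG_\phi,\qquad \mathbf z_s=(\mathbf e_a,-1,-s\mathbf e_a).$$
The derivatives of $G$ are taken at $(\bar{\mathbf t},0,(1,1))$. Thus $m_a$ is a polynomial of degree at most two, common to all these instances.

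By (4.10), $G$ is constant along the curve
$$\alpha\mapsto\big(\mathbf t,\ S(\bar{\mathbf t})-S(\mathbf t),\ \mathbf x(\mathbf t)\big),\qquad \mathbf t=\bar{\mathbf t}+\alpha\mathbf e_a .$$
The second derivative of $G$ along this curve at $\alpha=0$ is $m_a(-1/n)$, which must therefore vanish. So $m_a(s)=(s+1/n)\lambda_a(s)$, where $\lambda_a$ is affine and positive on $(0,\theta/2]$.

The number $\theta/4$ is a convex combination of $1/n$ and $\theta/2$, with weight at least $1/2$ on $1/n$. Hence $\lambda_a(\theta/4)\ge\frac12\lambda_a(1/n)$, and
$$\frac{m_a(\theta/4)}{m_a(1/n)}\ge\frac{\theta/4}{2/n}\cdot\frac12=\frac{n\theta}{16}.$$

Let $\mathbf g_a=\partial T^{-1}/\partial t_a$ at $\bar{\mathbf t}$. The Hessian of the model has Rayleigh quotient $m_a(H_{aa})/\|\mathbf g_a\|^2$ at $\mathbf g_a$. Take the two instances with $(H_{11},H_{22})=(\theta/4,1/n)$ and $(1/n,\theta/4)$. The product of their condition numbers is at least
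$$\frac{m_1(\theta/4)\|\mathbf g_2\|^2}{m_2(1/n)\|\mathbf g_1\|^2}\cdot\frac{m_2(\theta/4)\|\mathbf g_1\|^2}{m_1(1/n)\|\mathbf g_2\|^2}\ge\Big(\frac{n\theta}{16}\Big)^2 .$$
One of the two instances satisfies the stated bound. □

## 5 Conjugate Gradient Method

The method of [15] combines the direction of Chen and Zhou (2010) [3] with projections and fallback gradient steps, and its convergence is proved without a rate. On the new model, the same direction needs neither safeguard.

Let $f(\mathbf v)$ denote $M$ with the weights and variables of Theorem 4.2 (iii), and put $K=4\kappa+4$. By (4.7), a gradient requires one loading and one product with $H$. By (2.2), that product has the same order of cost as a loading.

**Algorithm 5.1.** Conjugate gradient method for (4.1).

**Data:** Any $\mathbf v^1\in\mathbb R^{\mathcal A}$ and $\nu,\sigma\in(0,1)$. Set $j=1$.

**Step 1.** Compute $\mathbf g^j=\nabla f(\mathbf v^j)$. Stop if it vanishes.

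**Step 2.** If $j=1$, put $\mathbf d^1=-\mathbf g^1$. Otherwise put $\mathbf q=\mathbf g^j-\mathbf g^{j-1}$ and
$$\omega=\frac{(\mathbf g^j)^T\mathbf d^{j-1}}{\mathbf q^T\mathbf d^{j-1}},\qquad \zeta=\frac{\mathbf q^T\mathbf g^j-2\omega\|\mathbf q\|^2}{\mathbf q^T\mathbf d^{j-1}},\qquad \mathbf d^j=-\mathbf g^j+\zeta\mathbf d^{j-1}+\omega\mathbf q .$$

**Step 3.** Take the largest $\alpha_j\in\{1,\nu,\nu^2,\dots\}$ with $f(\mathbf v^j+\alpha_j\mathbf d^j)\le f(\mathbf v^j)+\sigma\alpha_j(\mathbf g^j)^T\mathbf d^j$.

**Step 4.** Put $\mathbf v^{j+1}=\mathbf v^j+\alpha_j\mathbf d^j$, increase $j$ by one, and go to Step 1.

**Theorem 5.2.** *Algorithm 5.1 is well defined, and at every iteration*
$$f(\mathbf v^{j+1})-\min f\le\Big(1-\frac{2\nu\sigma(1-\sigma)}{29K^2}\Big)\big(f(\mathbf v^j)-\min f\big).$$

*Proof.* Write $\mathbf g=\mathbf g^j$ and $\mathbf d=\mathbf d^j$. For $j>1$ let $\mathbf s=\alpha_{j-1}\mathbf d^{j-1}\ne0$. Strong convexity and cocoercivity, with the constants of Theorem 4.2 (iii), give $\|\mathbf s\|^2\le2\,\mathbf q^T\mathbf s$ and $\|\mathbf q\|^2\le\frac K2\mathbf q^T\mathbf s$. Hence the denominators in Step 2 are positive, and
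$$\|\mathbf q\|\,\|\mathbf d^{j-1}\|\le\sqrt K\,\mathbf q^T\mathbf d^{j-1}.\tag{5.1}$$

Put $p=|\omega|\,\|\mathbf q\|$. As in the descent lemma of [3],
$$-\mathbf g^T\mathbf d=\|\mathbf g\|^2-2\omega\,\mathbf g^T\mathbf q+2p^2\ge(\|\mathbf g\|-p)^2+p^2\ge\tfrac12\|\mathbf g\|^2 .\tag{5.2}$$
By (5.1), $\|\zeta\mathbf d^{j-1}\|\le\sqrt K(\|\mathbf g\|+2p)$. Therefore $\|\mathbf d\|\le\sqrt K\big(2(\|\mathbf g\|-p)+5p\big)$, and Cauchy–Schwarz with (5.2) gives
$$\|\mathbf d\|^2\le-29K\,\mathbf g^T\mathbf d .$$
This bound and $-\mathbf g^T\mathbf d\ge\frac12\|\mathbf g\|^2$ also hold for $j=1$.

Since $\nabla f$ is Lipschitz with constant $K/2$, the test in Step 3 is passed by every step not exceeding $4(1-\sigma)/(29K^2)$. Thus $\alpha_j\ge4\nu(1-\sigma)/(29K^2)$. The decrease of $f$ is at least $\frac12\sigma\alpha_j\|\mathbf g\|^2$, and strong convexity gives $\|\mathbf g\|^2\ge f(\mathbf v^j)-\min f$. The claim follows. □

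**Remark 5.3.** The loaded flows converge linearly as well. Indeed, (4.4) with $\mathbf x=\mathbf y$ gives $\Gamma^{1/2}H\Gamma^{1/2}\preceq\tau I$, so
$$\|\mathbf y(\mathbf t)-\mathbf x^*\|_\Gamma\le\tau\|\mathbf t-\mathbf t^*\|_{\Gamma^{-1}}.$$

Any other method for strongly convex functions with Lipschitz gradient also applies to $f$ with its usual guarantee. For instance, accelerated gradient descent reduces the objective error by a factor $\varepsilon$ in $O(\sqrt{1+\kappa}\,\ln(1/\varepsilon))$ iterations. Accelerated proximal methods [9] reach the same order on (2.4) by treating $S$ separately, so we do not claim this count as new. What Theorem 4.2 adds is a single smooth convex objective on which unmodified solvers have such guarantees. The constant $\kappa$ is based on the worst-case loads $U_a$ and may be pessimistic in practice; we have not run numerical experiments.

## References

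[1] F. Bach, Self-concordant analysis for logistic regression, *Electron. J. Stat.* 4 (2010) 384–414.

[2] D. Bagchi and S. D. Boyles, Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms, arXiv:2605.21843, 2026.

[3] X. Chen and W. Zhou, Smoothing nonlinear conjugate gradient method for image restoration using nonsmooth nonconvex minimization, *SIAM J. Imaging Sci.* 3 (2010) 765–790.

[4] C. F. Daganzo, Unconstrained extremal formulation of some transportation equilibrium problems, *Transport. Sci.* 16 (1982) 332–360.

[5] C. F. Daganzo and Y. Sheffi, On stochastic models of traffic assignment, *Transport. Sci.* 11 (1977) 253–274.

[6] A. Eftekhari, L. Vargas and K. Zygalakis, The forward-backward envelope for sampling with the overdamped Langevin algorithm, arXiv:2201.09096, 2022.

[7] C. Fisk, Some developments in equilibrium traffic assignment, *Transport. Res. B-Meth.* 14 (1980) 243–255.

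[8] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992) 99–110.

[9] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013) 125–161.

[10] Y. Oyama, Y. Hara and T. Akamatsu, Markovian traffic equilibrium assignment based on network generalized extreme value model, arXiv:2009.02033, 2020.

[11] P. Patrinos and A. Bemporad, Proximal Newton methods for convex composite optimization, in: *Proceedings of the 52nd IEEE Conference on Decision and Control*, 2013, pp. 2358–2363.

[12] P. Patrinos, L. Stella and A. Bemporad, Forward-backward truncated Newton methods for convex composite optimization, arXiv:1402.6655, 2014.

[13] Y. Sheffi and W. B. Powell, An algorithm for the equilibrium assignment problem with random link times, *Networks* 12 (1982) 191–207.

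[14] L. Stella, A. Themelis and P. Patrinos, Forward-backward quasi-Newton methods for nonsmooth optimization problems, *Comput. Optim. Appl.* 67 (2017) 443–487.

[15] C. Zhang, Q. Zhang and N. Xiu, Solving the logit-based stochastic user equilibrium using modified projected conjugate gradient method via convex model, *Pac. J. Optim.* 15 (2019) 91–110.

[16] W. Zhang, W. Gao and M. Udell, Operator splitting methods with online scaling, arXiv:2609.10732, 2026.
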